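# The Price of an Exact Pivot in High-Dimensional Group Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse Gaussian linear model with more predictors than observations, we determine how large a confidence region for a group of coefficients must be if its coverage, given the design, is to equal the nominal level exactly. Let the $p$ predictors form groups of size $m$, with at most $s$ active nuisance groups and known noise level $\sigma$. Under a growth condition on $s$ and $m$, the optimal radius on a typical Gaussian design is of order $\sigma\{(m+s\log p/\log n)/n\}^{1/2}$. Exactness therefore costs only a constant factor for a large group. For small groups, independent predictors and slowly growing $s\log p$, we find the constant. The radius is then asymptotic to $\sigma\{2s\lfloor \log p/\log n\rfloor/n\}^{1/2}$, which jumps as $p$ passes a power of $n$. We also obtain the optimal rate when a given coverage error is tolerated.

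## 1 Introduction

When a Gaussian linear model has fewer predictors than observations, the classical test statistics have the same null distribution for every value of the nuisance parameters. In high dimensions this property is usually given up. De-biased estimators (Zhang and Zhang 2014; van de Geer et al. 2014; Mitra and Zhang 2016), their bootstrap versions (Dezeure et al. 2017) and the recent test of Lim et al. (2026) have the correct level asymptotically. The group bound of Meinshausen (2015) is valid in finite samples but conservative, and the minimax theory of Cai and Guo (2017) also allows conservative coverage. Randomization and leave-one-out tests (Candès et al. 2018; Celentano et al. 2023) are exact on average over a random design. The test of Lei and Bickel (2021) is exact given the design, but needs $p<n$.

### 1.1 Exact group inference

Consider the model
$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2 I_n),$$
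with known $\sigma$. The $p=mJ$ columns of $X$ form $J$ groups of size $m$. We write $\beta_{(1)}$ for the group of interest and $\beta_{(-1)}$ for the rest. The parameter space $\mathcal B_s$ consists of all $\beta$ for which $\beta_{(-1)}$ has at most $s\ge1$ nonzero groups. The sizes of the coefficients are unrestricted, and $\mathbb P_\beta$ always denotes probability given $X$.

Extending Zhou (2014), Zhou and Min (2017) derive the exact joint density of the block Lasso $\hat\beta$ and its subgradient $S$, and base inference on functions of this augmented estimator. Their density involves $\beta_0$, which must be replaced by an estimate, and they conclude that an exact pivot is unlikely to be found. The Karush–Kuhn–Tucker conditions express $X^{\mathsf T}y$ through $(\hat\beta,S)$, so every statistic is a function of the augmented estimator when $X$ has rank $n$. We ask how precise the best exactly pivotal function is on Gaussian designs, the kind used in their experiments.

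**Definition 1.** Fix $\delta\in(0,1/4]$. A region $R\subset\mathbb R^m$, possibly randomized and with a measurable graph, is *$\tau$-exact* if
$$|\mathbb P_\beta(\beta_{(1)}\in R)-(1-\delta)|\le\tau\quad\text{for all }\beta\in\mathcal B_s,$$
and *exact* if $\tau=0$. Let $r_\tau(X)$ be the infimum of those $r$ for which some $\tau$-exact region satisfies
$$\mathbb P_\beta\big\{\|\theta-\beta_{(1)}\|\le r\sigma/\sqrt n\ \text{ for all }\theta\in R\big\}\ge1/2\quad\text{for all }\beta\in\mathcal B_s .$$

Exact regions and exact pivots can be converted into each other, and the randomization can be removed (Section 5.1).

### 1.2 Contributions of this work

Under the conditions of Section 4, we prove that with probability tending to one over the design,
$$r_0(X)^2\asymp m+s\,\frac{\log p}{\log n}.\tag{1.1}$$
On this scale, an oracle that knows $\beta_{0(-1)}$ attains $m$, and estimation of all of $\beta_0$ costs $s\{m+\log(J/s)\}$ (Lounici et al. 2011). The number $sm$ of active nuisance coefficients does not appear in (1.1).

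When the second term dominates, the predictors are independent and $s\log p=n^{o(1)}$, we show that, except just below the jumps,
$$r_0(X)^2=\{2+o_P(1)\}\,s\Big\lfloor\frac{\log p}{\log n}\Big\rfloor .\tag{1.2}$$
For $\tau$-exact regions, $s\log p$ in (1.1) is replaced by $\min\{s\log p,\log(1/\tau)\}$.

The closest earlier method is that of Wijsman (1958), developed by Linnik (1968). It builds a test of constant size from a polynomial that vanishes on the null hypothesis. Such tests exist here, since one may multiply together a linear form for each of the $\binom{J-1}{s}$ nuisance subspaces. To obtain (1.1) and (1.2), we identify the degree that is really needed and show that degree $D$ corresponds to radius $\sqrt{2D}$, whatever the dimension.

Notation is as follows. We take $\sigma=1$ and put $\nu=\log p/\log n$. Let $\mathscr A$ be the collection of $s$-subsets of $\{2,\dots,J\}$, and define
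$$\mathcal U=\bigcup_{A\in\mathscr A}\operatorname{span}(X_{(A)}),\qquad \mathcal U_B=\mathcal U+\operatorname{span}(X_{(B)})\quad(B\in\mathscr A).$$
Let $\mathcal S_d$ be the space of symmetric tensors of order $d$ over $\mathbb R^n$, with the Frobenius norm. We identify $T\in\mathcal S_d$ with the form $T(\mu)=\langle T,\mu^{\otimes d}\rangle$. The symbol $\mathbb E_\mu$ refers to $w\sim\mathcal N_n(\mu,I_n)$. The symbols $\mathbb E_\xi$ and $\mathbb P_\xi$ refer to a fresh standard Gaussian $\xi$. Positive constants $c,C$ may change between lines and depend only on quantities declared fixed.

## 2 The Basic Idea

Call a test $\phi:\mathbb R^n\to[0,1]$ *similar* if $\mathbb E_\mu\phi=\delta$ for all $\mu\in\mathcal U$. An exact region gives, for each $\theta$, the similar test
$$\phi(w)=\mathbb P(\theta\notin R\mid y=w+X_{(1)}\theta).\tag{2.1}$$

### 2.1 An obstruction

The function $\mathbb E_\mu\phi-\delta$ is entire in $\mu$, and each of its homogeneous Taylor components vanishes on the cone $\mathcal U$. With many columns, no nonzero form of low degree can do this. The power function must then be very flat.

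**Theorem 2.1.** *Suppose that no nonzero form of degree $\ell\ge1$ vanishes at all the columns of $X_{(-1)}$, and let $D=s\ell$. Every similar test satisfies*
$$|\mathbb E_\mu\phi-\delta|\le(ue^{1-u})^{D/2}\qquad\text{whenever }u=\|\mu\|^2/(2D)\le1.$$

If $X$ has a density, the hypothesis holds almost surely once $p-m\ge\binom{n+\ell-1}{\ell}$. This is the source of the integer part in (1.2).

### 2.2 Attaining the bound

Suppose that $\langle x,\mu\rangle^D-T(\mu)$ vanishes on $\mathcal U$, where $x$ is the direction to be tested and $T$ is small. Any bounded statistic whose mean is a multiple of this form gives a similar test. Three steps are needed to turn this into a good region:

1. To find a one-dimensional test whose power is flat to order $D$ and rises just beyond $\sqrt{2D}$.
2. To correct for $T$ by a uniformly small function, although $T$ is unbounded.
3. To show that a small $T$ exists when $D$ slightly exceeds $s\ell$.

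Section 3 handles the first two steps for a given design, and Section 4 handles the third. Proofs are in the Appendix.

## 3 Construction of Exact Regions

Fix $b\in(1/2,1)$ and $\eta\in(0,\delta/2]$. Put $a=(1-b^2)^{1/2}$, $\gamma=1-b$ and $\rho=\sqrt{2D}/b$. Throughout this section, $D$ is an integer larger than a constant depending on $(b,\eta)$.

### 3.1 A similar test

**Lemma 3.1.** *There are functions $\psi$ and $g$ on $\mathbb R$, vanishing outside $[-\rho,3\rho]$, such that $\psi=1$ on $(\rho,3\rho]$, $|\psi|\le\eta$ elsewhere, $|g|\le2^D/\sqrt{D!}$, and*
$$\mathbb E_\xi\psi(t+\xi)=t^D\,\mathbb E_\xi g(t+\xi)\quad\text{for all }t\in\mathbb R.\tag{3.1}$$

For $T\in\mathcal S_D$, the Hermite polynomial $H_T(w)=\mathbb E_\xi T(w+i\xi)$ is unbiased for $T(\mu)$. We measure its size near $w$ by
$$Q_T(w)=\Big\{\sum_{j=0}^D\|\nabla^jH_T(w)\|^2/j!\Big\}^{1/2}.$$
Given a unit vector $x$, write $v^\perp=v-\langle x,v\rangle x$ and define
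$$\mathcal C=\{v:Q_T(v^\perp)\le(a/800)^D\sqrt{D!}\}.$$
With $v_1=aw+b\xi$ and $v_2=bw-a\xi$, put
$$\Phi(w)=\mathbb E_\xi\Big[\big\{\psi(\langle x,v_2\rangle)-(b/a)^DH_T(v_1)\,g(\langle x,v_2\rangle)\big\}\mathbf 1(v_2\in\mathcal C)\Big].\tag{3.2}$$
A scale $\zeta\in(0,b]$ will bring distant alternatives into the range where $\psi=1$. The test is
$$\phi(w)=\delta+\frac{1-\delta}{1+\eta}\,\mathbb E_\xi\Phi\Big(\frac\zeta b\,w+\sqrt{1-\zeta^2/b^2}\,\xi\Big).\tag{3.3}$$

**Proposition 3.2.** *For every $(x,T,\zeta)$, the function (3.3) takes values in $[0,1]$. For all $\mu$ and $w$,*
$$|\mathbb E_\mu\phi-\delta|\le2^D\,|\langle x,\mu\rangle^D-T(\mu)|,\tag{3.4}$$
$$\phi(w)\ge\mathbb P_\xi\{\rho<\langle x,v\rangle\le3\rho,\ v\in\mathcal C\}-3\eta,\qquad v=\zeta w+\sqrt{1-\zeta^2}\,\xi.\tag{3.5}$$

**Remark 1.** The variable $H_T(v_1)$ in (3.2) is not truncated, so no bias is introduced. Only the independent copy $v_2$ is restricted. Averaging over $\xi$ then makes the product uniformly small.

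### 3.2 The region

Let $\Pi$ be the projection onto an $m$-dimensional subspace $\mathcal Z\subset\mathbb R^n$. Let $\mathcal X$ be a $\gamma$-net of its unit sphere with at most $(3/\gamma)^m$ points, so that $\max_{x\in\mathcal X}\langle x,e\rangle\ge b\|e\|$ for $e\in\mathcal Z$. Suppose that a tensor $T_{x,B}\in\mathcal S_D$ is given for each $x\in\mathcal X$ and $B\in\mathscr A$. The first step below is the usual Gaussian splitting of the data; see Rasines and Young (2023).

**Algorithm 1.**

1. Put $y'=ay+b\xi$ and $y''=by-a\xi$. Let $\tilde\beta$ minimize $\|y'/a-X\beta\|$ over $\mathcal B_s$, and let $B\in\mathscr A$ contain its active nuisance groups. Draw $U$ uniformly from $[0,1]$.
2. For each $\theta\in\mathbb R^m$, put $f_\theta=X_{(1)}\theta+X_{(-1)}\tilde\beta_{(-1)}$ and $e_\theta=\Pi(y'/a-f_\theta)$.
3. If $\|e_\theta\|\le\rho/b^4$, exclude $\theta$ when the fractional part of $U+b^4\|e_\theta\|/\rho$ is below $\delta$.
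4. Otherwise, let $x$ maximize $\langle x,e_\theta\rangle$ over $\mathcal X$, and put $\zeta=\rho/(b^2\langle x,e_\theta\rangle)\le b$. Exclude $\theta$ when $U\le\phi(y''-bf_\theta)$, where $\phi$ is the test for $(x,T_{x,B},\zeta)$.

**Theorem 3.3.** *Fix $\Lambda\ge1$. There are constants $C_0\ge1$ and $c_0>0$, depending on $(b,\eta,\Lambda)$, with the following property. Let $D\ge C_0m$ and $K=D+s(m+\log p)$, and suppose that*

*(a) $b\sqrt{n/\Lambda}\,\|\theta\|\le\|\Pi X_{(1)}\theta\|\le\|X_{(1)}\theta\|\le2\sqrt{\Lambda n}\,\|\theta\|$ for all $\theta$;*

*(b) for all $(x,B)$, we have $T_{x,B}(\mu)=\langle x,\mu\rangle^D$ on $\mathcal U_B$ and $\|T_{x,B}\|\le(c_0\sqrt{D/K})^D$.*

*Then Algorithm 1 gives an exact region that is never empty. For every $\beta\in\mathcal B_s$, with probability at least $1-7\eta-p^{-2s}$, the region lies within distance $b^{-7}\sqrt{2\Lambda D/n}$ of $\beta_{(1)}$.*

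## 4 Optimal Radius under Gaussian Designs

We let $n\to\infty$, with $\Lambda\ge1$ and $\kappa>0$ fixed.

**Assumption 1.** The rows of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors, the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $p-m\ge2n$.

**Assumption 2.** $(s\wedge m)^3(m+s\log p)\le n^{1-\kappa}$.

For $m=1$, Assumption 2 allows nearly linear sparsity. We take $\mathcal Z$ to be the span of the first $m$ columns of $X\Sigma^{-1}$. The ellipsoid in step 3 is then centered at a de-biased estimator.

### 4.1 Exact coverage

**Theorem 4.1.** *Under Assumptions 1 and 2, with probability tending to one,*
$$c\,(m+s\nu)\le r_0(X)^2\le C\,(m+s\nu).$$

**Theorem 4.2.** *Let Assumption 1 hold with $\Sigma=I_p$. Suppose that $s\log p=n^{o(1)}$ and $m=o(s\nu)$. Suppose also that either $\nu\to\infty$ or the fractional part of $\nu$ stays bounded away from one. Then*
$$r_0(X)^2\big/\big(2s\lfloor\nu\rfloor\big)\to1\quad\text{in probability.}$$

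Since $\eta$ can be arbitrarily small, the upper bounds remain true if $1/2$ in Definition 1 is replaced by any fixed probability below one.

### 4.2 Approximate coverage

The next result concerns the sparser regime in which de-biasing is normally used.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $s(m+\log p)\le n^{1/2-\kappa}$. With probability tending to one, simultaneously for all $\tau\in[0,1/8]$,*
$$r_\tau(X)^2\asymp m+\frac{\min\{s\log p,\ \log(1/\tau)\}}{\log n}.$$

### 4.3 Examples

**Example 1 (One coefficient).** Let $m=1$, $\Sigma=I_p$, $s\to\infty$ and $s=n^{o(1)}$. The optimal radius of an exact region is asymptotic to $\sigma\sqrt{2s/n}$ for $3n\le p\le n^{1.99}$. It is asymptotic to $\sigma\sqrt{4s/n}$ for $n^2\le p\le n^{2.99}$. Within either range, additional predictors cost nothing to first order.

**Example 2 (Large groups).** Suppose that the assumptions hold, $p$ is polynomial in $n$, and $m\ge s$. An exact region then attains the oracle rate $\sigma\sqrt{m/n}$. If exactness is required over all nuisance vectors with $sm$ nonzero entries, the proof of Theorem 2.1 forces a radius of at least $c\sigma\sqrt{sm/n}$. Thus grouping gains a factor of at least order $\sqrt s$.

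**Example 3 (Higher-order accuracy).** In Theorem 4.3, a uniform coverage error of $n^{-k}$ has optimal radius of order $\sigma\sqrt{(m+k)/n}$ for $1\le k\le s\nu$. The lower bound covers every procedure, including iterated bootstraps.

## 5 Discussions

### 5.1 Nonrandomized pivots

A pivot $V(y,\theta)$ that is uniform at $\theta=\beta_{0(1)}$ gives the exact region $\{\theta:V>\delta\}$. Conversely, take an exact region $R$ and an independent uniform $U'$. Setting $V=\delta U'$ for $\theta\notin R$ and $V=\delta+(1-\delta)U'$ for $\theta\in R$ gives a uniform pivot.

The data can supply all the auxiliary randomness. The next lemma is a case of the independent partitions of Romanovskii and Sudakov (1965). We include a proof by the extreme-point method of Kingman and Robertson (1968).

**Lemma 5.1.** *Let $n_0=(s+1)m+1$. Some measurable function of $(y_1,\dots,y_{n_0})$ is uniform on $[0,1]$ for every $\beta\in\mathcal B_s$.*

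This variable is independent of the remaining observations, so we may use it to run Algorithm 1 on them. We have $n_0=o(n)$, and in Theorem 4.2 replacing $n$ by $n-n_0$ increases $\nu$ by $o(1)$. Hence the bounds of Section 4 are attained by nonrandomized functions of $(\hat\beta,S)$.

### 5.2 Concluding remarks

On the designs considered here, the price of exactness is governed by the degree at which forms begin to vanish on the sparse nuisance means.

Our construction uses $\sigma$ and $s$. It also enumerates subsets of groups, so it is not a practical algorithm. The lower bounds apply when $\sigma$ is unknown, but we have not proved matching upper bounds in that case. We have also not determined the constant for polynomially growing $s$, or the shape of the jumps in (1.2).

# Appendix

## A Auxiliary Results

### A.1 Gaussian facts

We use the following published results.

**(F1)** For $T\in\mathcal S_d$ and $|t|\le1$,
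$$\mathbb E_\mu H_T=T(\mu),\qquad \mathbb E_0H_T^2=d!\|T\|^2,\qquad \mathbb E_\xi H_T(tw+\sqrt{1-t^2}\,\xi)=t^dH_T(w).$$
The map $T\mapsto H_T$ commutes with differentiation. Every polynomial $q$ satisfies $\mathbb Eq(\xi)^2=\sum_j\|\mathbb E\nabla^jq(\xi)\|^2/j!$ (Janson 1997).

**(F2)** A polynomial of degree at most $d$ in $\xi$ satisfies $\|q\|_{L^k}\le k^{d/2}\|q\|_{L^2}$ for $k\ge2$ (Janson 1997, Chapter 5). Minkowski's inequality extends this to vector-valued $q$.

**(F3)** If $W$ is an $L$-Lipschitz function of $\xi$, then $\mathbb Ee^{t(W-\mathbb EW)}\le e^{t^2L^2/2}$ (Boucheron et al. 2013, Theorem 5.5).

**(F4)** With an absolute constant $C$,
$$\mathbb E_0\sup_{0<t<1}\big|\mathbb E_\xi f(tw+\sqrt{1-t^2}\,\xi)\big|^2\le C\,\mathbb E_0f^2$$
(Stein 1970, Chapter III).

**(F5)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

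### A.2 Local size of a Hermite polynomial

Controlling a polynomial under Gaussian perturbation through all its derivatives is an idea familiar from Kane (2011). We need the following version.

**Lemma A.1.** *Let $0\ne T\in\mathcal S_D$ and $Q=Q_T$. Then $\mathbb E_0Q^2=2^DD!\|T\|^2$. For all $w$, $h$ and $t>0$,*
$$Q(w+h)\le e^D\big(1\vee\|h\|/\sqrt D\big)^DQ(w),\tag{A.1}$$
$$\mathbb E_\xi\big[|H_T(v_1)|\,\mathbf 1\{Q(v_2)\le t\}\big]\le(e^2/b)^D\,t.\tag{A.2}$$

*Proof.* By (F1), $\mathbb E_0\|\nabla^jH_T\|^2/j!=\binom DjD!\|T\|^2$, which gives the first claim.

For a polynomial $q$ of degree at most $D$, put $\|q\|_w^2=\sum_j\|\nabla^jq(w)\|^2/j!$. Shifting the index shows that $\|\partial_hq\|_w\le\sqrt D\,\|h\|\,\|q\|_w$. Taylor's formula therefore gives
$$Q(w+h)\le Q(w)\sum_{j=0}^D(\sqrt D\,\|h\|)^j/j!.$$
This implies (A.1). Since $Q>0$, it also shows that $\log Q$ is $\sqrt D$-Lipschitz.

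Applying (F3) with $t=\pm2$ gives $\mathbb E_\xi Q(v_2)^2\;\mathbb E_\xi Q(v_2)^{-2}\le e^{4D}$. By (F1), $\mathbb E_\xi\nabla^jH_T(v_2)=b^{D-j}\nabla^jH_T(w)$. Jensen's inequality then gives $\mathbb E_\xi Q(v_2)^2\ge b^{2D}Q(w)^2$. Hence, by Markov's inequality,
$$\mathbb P_\xi\{Q(v_2)\le t\}\le t^2e^{4D}b^{-2D}Q(w)^{-2}.$$
Again by (F1),
$$\mathbb E_\xi H_T(v_1)^2=\sum_jb^{2j}a^{2(D-j)}\|\nabla^jH_T(w)\|^2/j!\le Q(w)^2 .$$
The Cauchy–Schwarz inequality now gives (A.2). ∎

## B Proofs for a Given Design

### B.1 Proof of Theorem 2.1

Let $X_i$ range over the columns of $X_{(-1)}$. For each $d\le\ell$, the tensors $X_i^{\otimes d}$ span $\mathcal S_d$. Otherwise a vanishing form of degree $d$, multiplied by a power of a linear form, would contradict the hypothesis.

Suppose that $T\in\mathcal S_d$ vanishes on $\mathcal U$, where $d\le D$. Write $d=d_1+\dots+d_s$ with $0\le d_j\le\ell$. Since $\mathcal U$ contains the span of any $s$ columns, polarization shows that $T$ is orthogonal to every
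$$X_{i_1}^{\otimes d_1}\otimes\dots\otimes X_{i_s}^{\otimes d_s}.$$
These tensors span a space containing $\mathcal S_d$. Thus $T=0$.

For a unit vector $x$, the function
$$\pi_x(t)=\mathbb E_{tx}\phi-\delta=\mathbb E_0\big[(\phi-\delta)e^{t\langle x,w\rangle-t^2/2}\big]$$
extends to complex $t$, and
$$|\pi_x(t)|\le e^{(\operatorname{Im}t)^2/2}.\tag{B.1}$$
By the preceding paragraph, it vanishes to order at least $D$ at zero. By (B.1), $|\pi_x(t)e^{t^2/4}|\le e^{|t|^2/4}$. Schwarz's lemma on the disc $|t|^2\le2D$ gives, for real $t$ in that disc,
$$|\pi_x(t)|\le\{t^2/(2D)\}^{D/2}e^{D/2-t^2/4}.\qquad∎$$

### B.2 Proof of Lemma 3.1

We first prove a restricted-range inequality of the type studied by Mhaskar and Saff (1984). Let $\varphi$ be the standard normal density, and let $F=q\varphi$ with $\deg q<D$. Norms in this proof are with respect to Lebesgue measure.

The function $F$ is a combination of eigenfunctions of $-d^2/du^2+u^2$ with eigenvalues below $2D$. Hence
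$$\|F'\|_2^2+\|uF\|_2^2\le2D\|F\|_2^2.$$
Iterating gives $\|u^jF\|_2^2\le\{2(D+j-1)\}^j\|F\|_2^2$. The inequalities $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$ and $\|F\|_2^2\le\|F\|_\infty\|F\|_1$ give $\|F\|_2\le(2D)^{1/4}\|F\|_1$.

Take $j=\lceil\gamma D\rceil$. Since $1+\gamma\le\rho/\sqrt{2D}\le2$, the Cauchy–Schwarz inequality yields
$$\int_{|u|>\rho}|F|\le\sqrt{2\rho}\,\rho^{-j}\|u^jF\|_2\le2\sqrt{2D}\,(1+\gamma)^{-\gamma D/2}\|F\|_1.$$
For large $D$, the functional $F\mapsto-\int_\rho^{3\rho}F$ thus has norm at most $\eta$ on this subspace of $L^1[-\rho,\rho]$. By the Hahn–Banach theorem, it is represented by a function bounded by $\eta$. Let $\psi$ be that function on $[-\rho,\rho]$, one on $(\rho,3\rho]$, and zero elsewhere.

Then $\int q\psi\varphi=0$ whenever $\deg q<D$, so we may define $g$ by
$$g(u)\varphi(u)=\int_u^\infty\frac{(v-u)^{D-1}}{(D-1)!}\psi(v)\varphi(v)\,dv=-\int_{-\infty}^u\frac{(v-u)^{D-1}}{(D-1)!}\psi(v)\varphi(v)\,dv .$$
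This function has the stated support, and $(-d/du)^D(g\varphi)=\psi\varphi$. Integration by parts against $e^{tu}$ proves (3.1). Using the first integral for $u\ge0$ and the second for $u<0$, we obtain
$$|g(u)|\le\int_0^\infty\frac{t^{D-1}e^{-t^2/2}}{(D-1)!}\,dt\le\frac{2^D}{\sqrt{D!}},$$
where the last step uses $\mathbb E|\xi|^k\le2^{k/2}\sqrt{k!}$. ∎

### B.3 Proof of Proposition 3.2

If $g(\langle x,v_2\rangle)\ne0$, then $\|v_2-v_2^\perp\|\le3\rho\le9\sqrt D$. If also $v_2\in\mathcal C$, then (A.1) gives $Q_T(v_2)\le(9ea/800)^D\sqrt{D!}$. By (A.2), the term of (3.2) involving $H_T$ has absolute value at most
$$\Big(\frac ba\Big)^D\frac{2^D}{\sqrt{D!}}\Big(\frac{e^2}b\Big)^D\Big(\frac{9ea}{800}\Big)^D\sqrt{D!}\le2^{-D}\le\eta.$$
For $T=0$ this term is zero. Therefore $-2\eta\le\Phi\le1+\eta$, and so $0\le\phi\le1$.

The two smoothing steps in (3.2) and (3.3) compose to give the vector $v$ in (3.5). If $P$ denotes the probability there, then $\phi(w)\ge(P-2\eta)/(1+\eta)\ge P-3\eta$.

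Under $w\sim\mathcal N_n(\mu,I_n)$, the vectors $v_1$ and $v_2$ have means $a\mu$ and $b\mu$ and identity covariance. The variables $v_1$, $\langle x,v_2\rangle$ and $v_2^\perp$ are independent. By (3.1) and (F1),
$$\mathbb E_\mu\Phi=b^D\{\langle x,\mu\rangle^D-T(\mu)\}\;\mathbb Eg(\langle x,v_2\rangle)\;\mathbb P(v_2\in\mathcal C).$$
Replacing $\mu$ by $\zeta\mu/b$ proves (3.4). ∎

### B.4 Proof of Theorem 3.3

Write $y'=aX\beta+\varepsilon'$ and $y''=bX\beta+\varepsilon''$, where $\varepsilon'$ and $\varepsilon''$ are independent standard Gaussian vectors. Put $\theta_0=\beta_{(1)}$, $\mu_\theta=X\beta-f_\theta$ and $h=X(\beta-\tilde\beta)$.

*Step 1: coverage.* Condition on $y'$. Then $y''-bf_{\theta_0}\sim\mathcal N_n(b\mu_{\theta_0},I_n)$, with $b\mu_{\theta_0}\in\mathcal U_B$. By (3.4) and (b), step 4 excludes $\theta_0$ with probability exactly $\delta$. The same is true of step 3.

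By (a), the map $\theta\mapsto e_\theta$ is onto $\mathcal Z$. Hence step 3 always retains some $\theta$.

*Step 2: three events.* Least squares gives $\|h\|\le(2/a)\max_A\|\Pi_A\varepsilon'\|$, where the $\Pi_A$ are at most $p^s$ fixed projections of rank at most $(2s+1)m$. By (F5),
$$\|h\|^2\le Cs(m+\log p)\tag{B.2}$$
with probability at least $1-p^{-2s}$. For large $C_0$, Markov's inequality gives
$$\|\Pi\varepsilon'\|/a+\|\Pi\varepsilon''\|\le\gamma\rho/2\tag{B.3}$$
with probability at least $1-\eta$.

Let $\mathcal F$ be the union over $x\in\mathcal X$ of the sets $\{Q_{T_{x,B}}>2^D\sqrt{D!}\,\|T_{x,B}\|\}$. By Lemma A.1, its standard Gaussian measure is at most $(3/\gamma)^m2^{-D}$. The set $B$ is independent of $\varepsilon''$. For large $C_0$, (F4) therefore gives
$$\sup_{0<\zeta<1}\mathbb P_\xi\big(\zeta\varepsilon''+\sqrt{1-\zeta^2}\,\xi\in\mathcal F\big)\le\eta\tag{B.4}$$
with probability at least $1-\eta$. We now assume (B.2)–(B.4).

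*Step 3: all distant values are excluded.* Since $\mu_\theta=h-X_{(1)}(\theta-\tilde\beta_{(1)})$, condition (a) implies
$$\|\mu_\theta\|\le C(\|\Pi\mu_\theta\|+\|h\|)\quad\text{for all }\theta.\tag{B.5}$$
Consider any $\theta$ treated in step 4 of the algorithm. We have $\Pi\mu_\theta=e_\theta-\Pi\varepsilon'/a$ and $\zeta\|e_\theta\|\le\rho/b^3$. Hence $\zeta\|\mu_\theta\|\le C\sqrt K$.

The vector in (3.5) is $v=\zeta b\mu_\theta+v_0$, where $v_0=\zeta\varepsilon''+\sqrt{1-\zeta^2}\,\xi$. By the choice of $\zeta$,
$$|\langle x,v\rangle-\rho/b|\le\gamma\rho/2+|\langle x,\xi\rangle|.$$
For large $C_0$, the events $\rho<\langle x,v\rangle\le3\rho$ and $v_0\notin\mathcal F$ thus hold together with $\mathbb P_\xi$-probability at least $1-2\eta$. In that case $\|v^\perp-v_0\|\le C\sqrt K$, and (A.1) gives
$$Q_{T_{x,B}}(v^\perp)\le\big(C\sqrt{K/D}\big)^D\sqrt{D!}\,\|T_{x,B}\|\le(Cc_0)^D\sqrt{D!}.$$
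For small $c_0$, this means that $v\in\mathcal C$.

By (3.5), every test used in step 4 has value at least $1-5\eta$. When $U\le1-5\eta$, the whole region is therefore contained in $\{\theta:\|e_\theta\|\le\rho/b^4\}$.

*Step 4: the radius.* Condition (b) gives $|\langle x,\mu\rangle|^D\le\|T_{x,B}\|\,\|\mu\|^D$ on $\mathcal U_B$. Hence
$$\|\Pi\mu_{\theta_0}\|\le2c_0\sqrt{D/K}\,\|\mu_{\theta_0}\|.$$
For small $c_0$, (B.5) gives $\|\mu_{\theta_0}\|\le C\sqrt K$, and then $\|\Pi\mu_{\theta_0}\|\le\gamma\rho/2$. Thus $\|e_{\theta_0}\|\le\gamma\rho$. Every $\theta$ in the region satisfies
$$b\sqrt{n/\Lambda}\,\|\theta-\theta_0\|\le\|e_\theta-e_{\theta_0}\|\le\rho/b^4+\gamma\rho\le\sqrt{2D}/b^6.\qquad∎$$

## C Remaining Proofs

### C.1 A small correction exists

Let $\mathcal V_B=\operatorname{span}\{\mu^{\otimes D}:\mu\in\mathcal U_B\}$, and let $T_{x,B}$ be the orthogonal projection of $x^{\otimes D}$ onto $\mathcal V_B$. Then $T_{x,B}(\mu)=\langle x,\mu\rangle^D$ on $\mathcal U_B$. To bound its norm we use the near-orthogonality of high tensor powers of random directions, which also underlies the lower bounds of Diakonikolas et al. (2017).

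**Lemma C.1.** *Let Assumption 1 hold, and let $D\ge m\vee s\lfloor\nu\rfloor$. Let $M\ge1$ be a nonrandom bound on all $\dim\mathcal V_B$, and suppose that, for a fixed $c>0$,*
$$(s\wedge m)^2\,D\,M^{1/D}\le n^{1-c}.\tag{C.1}$$
*Then conditions (a) and (b) of Theorem 3.3 hold with probability tending to one.*

*Proof.* The matrix $Z$ formed by the first $m$ columns of $X\Sigma^{-1}$ is independent of $X_{(-1)}$. Gaussian regression gives $X_{(1)}=Z'+Y$, where $Z'$ spans $\mathcal Z$ and $Y$ is a linear function of $X_{(-1)}$. The rows of $Z'$ have covariance at least $I/\Lambda$, and those of $Y$ have covariance at most $\Lambda I$. Thus $\Pi X_{(1)}=Z'+\Pi Y$, and $\Pi Y$ has operator norm $O_P(\sqrt m)$. Since $m=o(n)$, (F5) proves (a).

Take $\mathcal X$ to be the image of a fixed net under $Z(Z^{\mathsf T}Z)^{-1/2}$. Each of its points $x$ is uniform on the sphere and independent of all $\mathcal V_B$. Let $\Gamma=\mathbb E[x^{\otimes D}(x^{\otimes D})^{\mathsf T}]$. With $x'$ an independent copy of $x$,
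$$\|\Gamma\|_F^2=\mathbb E\langle x,x'\rangle^{2D}\le(2D-1)!!/n^D\le(D/n)^D.$$
Given $X_{(-1)}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|T_{x,B}\|^2=\operatorname{tr}(\Pi_{\mathcal V_B}\Gamma)\le M^{1/2}(D/n)^{D/2}.$$

Apply (F2) to $\Pi_{\mathcal V_B}\xi^{\otimes D}$. The length and direction of $\xi$ are independent, and the $L^k$ norm of $\|\xi\|^D$ is at least its $L^2$ norm. The same moment inequality therefore holds for $T_{x,B}$. Taking $k=\log n$, we obtain
$$\|T_{x,B}\|^{1/D}\le e^4\sqrt{\log n}\,\big(DM^{1/D}/n\big)^{1/4},$$
except with probability $n^{-4D}$. For large $n$ there are at most $p^s(3/\gamma)^m\le n^{3D}$ pairs $(x,B)$.

Finally, $K/D\le1+s\wedge m+2\log n$. By (C.1), $\max_{x,B}\|T_{x,B}\|^{1/D}\sqrt{K/D}\to0$ in probability, which proves (b). ∎

We need two bounds on the dimension. The set $\mathcal U_B$ is a union of at most $p^s$ subspaces of dimension at most $2sm$. For $D\ge s\vee m$, it follows that
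$$\dim\mathcal V_B\le p^s\binom{2sm+D}{D}\le p^s\{3e(s\wedge m)\}^D.\tag{C.2}$$

For the second bound, write $\nu=\ell+f$ with $\ell=\lfloor\nu\rfloor$. Each $\mu\in\mathcal U_B$ is a sum $\mu_0+\mu_1+\dots+\mu_s$, where $\mu_0\in\operatorname{span}(X_{(B)})$ and every other term lies in the span of one group. Expand $\mu^{\otimes D}$ into symmetrized products of the $\mu_j^{\otimes d_j}$. There are at most $4^D$ choices of $(d_0,\dots,d_s)$.

The possible factors $\mu_0^{\otimes d}$ span at most $(sm)^d$ dimensions. For $j\ge1$, the possible factors $\mu_j^{\otimes d}$ span at most $\min(Jm^d,n^d)\le m^dn^{\nu\wedge d}$ dimensions. Every integer $d\ge0$ satisfies $\nu\wedge d\le\ell+f(d-\ell)$, as one checks separately for $d\le\ell$ and $d\ge\ell+1$. Summing this over $j\ge1$ gives
$$\dim\mathcal V_B\le(4sm)^D\,n^{D-(1-f)(D-s\ell)}.\tag{C.3}$$

### C.2 Proofs of Theorems 4.1 and 4.2

*Upper bounds.* Take $\eta=\min(\delta/2,1/20)$.

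For Theorem 4.1, take $b=3/4$ and $D=\lceil C_1(m+s\nu)\rceil$, with $C_1\ge C_0\vee2/\kappa$. Then $p^{s/D}\le n^{\kappa/2}$, so (C.2) and Assumption 2 give (C.1). Theorem 3.3 yields $r_0^2\le CD$.

For Theorem 4.2, fix $b$ and take $\Lambda=1$ and $D=\lceil s\ell/b\rceil$. Then $D/m\to\infty$, and $s$, $m$ and $D$ are all $n^{o(1)}$. If $\nu\to\infty$, (C.2) allows $M^{1/D}\le n^{b+o(1)}$. If $f$ is bounded away from one, (C.3) allows $M^{1/D}\le n^{1-(1-f)\gamma+o(1)}$. In either case (C.1) holds, and $r_0^2\le2b^{-14}D$ with probability tending to one. Now let $b\uparrow1$.

*Lower bounds.* If $\mathbb P_0(\theta\in R)>1/2$ for every $\tau$-exact region, then $r_\tau\ge\sqrt n\,\|\theta\|$.

For large $n$ we have $p-m\ge\binom{n+\ell-1}{\ell}$. This is immediate for $\ell=1$, and for $\ell\ge2$ the binomial coefficient is at most $\frac23n^\ell\le\frac23p$. Theorem 2.1 applied to (2.1) therefore gives
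$$\mathbb P_0(\theta\in R)\ge1-\delta-(ue^{1-u})^{s\ell/2},\qquad u=\|X_{(1)}\theta\|^2/(2s\ell)\le1.$$
By (F5), the operator norm of $X_{(1)}$ is at most $\{1+o_P(1)\}\sqrt{\Lambda n}$. A small constant $u$ gives $r_0^2\ge cs\nu$. In Theorem 4.2 we have $s\ell\to\infty$, so any fixed $u<1$ is allowed. This proves the sharp lower bound.

It remains to show that
$$r_\tau^2\ge cm\quad\text{for all }\tau\le1/8.\tag{C.4}$$
Set $\beta_{(-1)}=0$ and draw $\beta_{(1)}\sim\mathcal N_m(0,I/n)$. Under (a), the posterior is Gaussian with covariance at least $I/(Cn)$. Suppose that a region attains $r$ in Definition 1. With probability at least $1/8$, it contains $\beta_{(1)}$ and has diameter at most $2r/\sqrt n$.

A Gaussian measure gives a ball its largest mass when the ball is centered at the mean (Anderson 1955). Hence $\mathbb P(\chi_m^2\le4Cr^2)\ge1/8$, which proves (C.4). ∎

### C.3 Proof of Theorem 4.3

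*Upper bound.* If $\tau\le p^{-s}$, use Theorem 4.1. Otherwise run Algorithm 1 with $b=3/4$, the same $\eta$, all $T_{x,B}=0$, and
$$D=\big\lceil C_1\{m+\log(1/\tau)/\log n\}\big\rceil,\qquad C_1\ge C_0\vee2/\kappa.$$
Put $K_0=s(m+\log p)$. By (F5) and a union bound over at most $p^{2s}$ subspaces, with probability tending to one,
$$\|\Pi\mu\|\le C\sqrt{K_0/n}\,\|\mu\|\quad\text{on every }\mathcal U_B.$$
On the event (B.2), inequality (B.5) then gives $\|\Pi\mu_{\theta_0}\|\le CK_0/\sqrt n\le Cn^{-\kappa}$. By (3.4), the coverage error is at most $p^{-2s}+(Cn^{-\kappa})^D\le\tau$.

The radius calculation in Section B.4 is unchanged. It used (b) only to ensure that $v\in\mathcal C$, which is now automatic, and that $\|\Pi\mu_{\theta_0}\|\le\gamma\rho/2$.

*Lower bound.* Let $\ell_1=1\vee\lfloor\log(p-m)/(3\log n)\rfloor$. We claim that, with probability tending to one,
$$\|T\|\le C^d\max_i|T(X_i)|\quad\text{for all }d\le\ell_1,\ T\in\mathcal S_d,\tag{C.5}$$
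where $X_i$ ranges over the columns of $X_{(-1)}$. For $d=1$, this follows from (F5) and $p-m\ge2n$.

For $2\le d\le\ell_1$, write $X_i=X_i'+\Lambda^{-1/2}\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors, independent of $X'$. Given $X'$, the operators $X_i^{\otimes d}(X_i^{\otimes d})^{\mathsf T}$ on $\mathcal S_d$ are independent. By (F1), their conditional means are at least $\Lambda^{-d}I$. The expected squared Frobenius distance between their average and its conditional mean is at most
$$\max_i\mathbb E\|X_i\|^{4d}/(p-m)\le(5\Lambda n)^{2d}n^{-3d}.$$
Chebyshev's inequality, summed over $d$, shows that every such average is at least $\Lambda^{-d}I/2$ with probability tending to one. This proves (C.5). We may also assume that $\max_i\|X_i\|\le C\sqrt n$.

Now let $d\le s\ell_1$. Split $d$ into $s$ parts of size at most $\ell_1$, as in Section B.1, and apply (C.5) to each part in turn. Polarization on the span of $s$ columns costs a factor of at most $d^d/d!\le e^d$. For large $n$ we obtain
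$$\sup_{\|x\|=1}|T(x)|\le n^d\sup_{\mu\in\mathcal U,\,\|\mu\|=1}|T(\mu)|\qquad(T\in\mathcal S_d).\tag{C.6}$$

Let $\phi$ be the test (2.1) of a $\tau$-exact region. For a unit vector $\mu\in\mathcal U$, we have $|\pi_\mu|\le\tau$ on the real line. By (B.1), $|\pi_\mu|\le e^2$ on $|\operatorname{Im}t|\le2$. The three-lines theorem gives $|\pi_\mu|\le e\sqrt\tau$ on the unit disc, so its Taylor coefficients are at most $e\sqrt\tau$ in absolute value.

For any unit vector $x$, (C.6) then bounds the $d$th coefficient of $\pi_x$ by $e\sqrt\tau\,n^d$ when $d\le s\ell_1$. For every $d$, that coefficient equals $\mathbb E_0[(\phi-\delta)H_{x^{\otimes d}}]/d!$, so it is also bounded by $1/\sqrt{d!}$.

Put $D=\lfloor\min\{s\ell_1,\ \log(1/\tau)/(6\log n)\}\rfloor$. If $D\ge1$ and $|t|\le\sqrt D/20$, then for large $n$,
$$|\pi_x(t)|\le e\sqrt\tau\,n^{2D}+\sum_{d>D}(\sqrt e/20)^d\le e/n+0.01<1/4.$$
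As in Section C.2, this gives $r_\tau^2\ge cD$. Since $\ell_1\ge c\nu$, combining this with (C.4) completes the proof. ∎

### C.4 Proof of Lemma 5.1

The possible means $\mu$ of $(y_1,\dots,y_{n_0})$ lie in finitely many hyperplanes through the origin, with normals $z_1,\dots,z_N$. It suffices to split any measurable set $A$ into two parts of equal probability for all these $\mu$. Repeated splitting then supplies the binary digits of a uniform variable.

The functions $0\le f\le\mathbf 1_A$ with $\mathbb E_\mu f=\mathbb P_\mu(A)/2$ for all these $\mu$ form a nonempty, convex, weak-star compact set. Let $f$ be an extreme point. If $f$ is not an indicator, it is bounded away from zero and one on a bounded set $A_1$ of positive measure.

Rescale the normals so that their subset sums $z_I$ are distinct and small. By continuity of translation in $L^1$, there is a set $A_2$ of positive measure whose translates $A_2+z_I$ are disjoint subsets of $A_1$. Define
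$$k(w)=e^{\|w\|^2/2}\sum_I(-1)^{|I|}\,\mathbf 1(w\in A_2+z_I).$$
This function is bounded, nonzero and supported in $A_1$. Its mean under $\mu$ contains the factor $\prod_j(1-e^{\langle\mu,z_j\rangle})=0$. Thus $f\pm tk$ is feasible for small $t$, contradicting extremality. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2194–2220.

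Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Dezeure, R., Bühlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. *TEST* 26, 685–719.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS.*

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kane, D. M. (2011). A small PRG for polynomial threshold functions of Gaussians. *Proc. FOCS.*

Kingman, J. F. C. and Robertson, A. P. (1968). On a theorem of Lyapunov. *J. London Math. Soc.* 43, 347–351.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 397–412.

Lim, D., Min, P., Tan, J. H. W. and Wei, J. (2026). Honest inference for high-dimensional linear models. arXiv:2610.16503.

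Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2164–2204.

Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. *J. R. Stat. Soc. B* 77, 923–945.

Mhaskar, H. N. and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285, 203–234.

Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.* 10, 1829–1873.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Romanovskii, I. V. and Sudakov, V. N. (1965). On the existence of independent partitions. *Trudy Mat. Inst. Steklov* 79, 5–10.

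Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109, 1495–1516.

Zhou, Q. and Min, S. (2017). Estimator augmentation with applications in high-dimensional group inference. *Electron. J. Stat.* 11, 3039–3080.
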